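# The price of univocal canonical forms beyond matrix product states

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product states have a rational canonical form with no residual gauge, and publishing it reveals nothing beyond the input-output behavior of the model. We study what it costs to obtain the same guarantee in other architectures. First, for every tensor network of bond dimension $D$ without redundant bonds, we construct an explicit gauge-invariant rational form on the same graph with bond dimension $D^2$. It depends only on the black box whenever the network is generically identifiable. Then we prove that $D^2$ is optimal: on long rings and cylinders no meromorphic form does better. If the bond dimension is not enlarged, every algebraic gauge fixing of a non-redundant network with $\beta$ independent loops leaves at least $D^{\beta/2}$ copies of a generic model. On rectangular lattices with $D=2$ the minimum is exactly $2^{\lceil\beta/2\rceil}$. Finally, for canonical polyadic decompositions of order $N\ge3$, rank $r$ and local dimension at least $r$, the smallest rank of a meromorphic canonical form is exactly $(N-1)(r-1)+1$.

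## 1 Introduction

The parameters of a trained model can disclose facts about the training data that its predictions do not. Pozas-Kerstjens et al. [1] proposed to close this leak by publishing parameters that depend only on the function computed. For matrix product states (MPS) they gave such a canonical form. It is univocal, and it is rational, hence holomorphic outside a set of measure zero. Every attack on it is therefore an attack on the black box with the same regularity. They asked which other architectures allow this, and suggested general tensor networks and canonical polyadic (CP) decompositions.

Later work has developed the MPS case [2, 3] and the quotient geometry of tensor rings [4]. For networks with loops, such as projected entangled pair states (PEPS), the standard canonical forms leave part of the gauge unfixed [5, 6]. The closest result is the minimal canonical form of Acuaviva et al. [6]. It is unique up to unitaries, so it gives privacy after randomizing over them, but not a univocal holomorphic map. Rewriting a square PEPS as an MPS gives such a map, with a bond dimension exponential in the side of the lattice.

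On the negative side, higher Berry classes obstruct MPS tensors that are continuous over a whole family of states [7, 8], and symmetric tensors may need larger bonds in the presence of loops [9]. Neither result determines the cost of a canonical form that may fail on a hypersurface.

Here we allow the published network to be larger than the trained one, and ask how much larger it must be. Our two main results are the following.

**Theorem 1 (Informal version).** *Every tensor network of bond dimension $D$ without redundant bonds has a univocal rational canonical form on the same graph, with bond dimension $D^2$.*

**Theorem 2 (Informal version).** *On long enough rings and cylinders, no univocal meromorphic canonical form has bond dimension below $D^2$.*

The lower bound assumes no relation between the published and trained tensors, other than that they compute the same function. It does assume that the singularities are poles, as they are in Ref. [1]. Appendix A shows that this assumption is needed.

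Section 2 fixes the definitions, and Sections 3 and 4 prove the two theorems. Section 5 bounds the residual gauge left when the bonds are not enlarged. Section 6 treats CP decompositions, and Section 7 discusses what remains open.

## 2 Tensor networks and their canonical forms

An *architecture* consists of a connected simple graph with $N$ sites and $m$ oriented bonds, a bond dimension $D\ge2$, and a physical dimension $d\ge2$. An output index is treated as one more physical index. A white box is a collection of tensors $\theta=(A_v)$, one per site. White boxes form a complex vector space $\mathcal W$.

Contracting the bonds gives the black box $M=\pi(\theta)\in(\mathbb C^d)^{\otimes N}$. An *input* $x$ is a choice of one vector in $\mathbb C^d$ per site, and $M(x)$ is the contraction of $M$ with these vectors. "Generic" always means outside a proper algebraic subset.

On a bond $e$ from $u$ to $v$, *inserting* a matrix $X$ means replacing $\sum_iA_u[i]A_v[i]$ by $\sum_{ij}A_u[i]X_{ij}A_v[j]$. The gauge group $\mathrm{GL}(D)^m$ acts on this bond by $A_u\mapsto A_ug_e^{-1}$ and $A_v\mapsto g_eA_v$.

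A *canonical form* is a map $c$ from $\mathcal W$ to the networks on the same graph, with any fixed bond dimensions, such that

$$
c(g\theta)=c(\theta),\qquad \pi(c(\theta))=\pi(\theta). \tag{1}
$$

The first equation says that $c$ is univocal. Unless stated otherwise we require $c$ to be *meromorphic*, meaning that its entries are quotients of entire functions on $\mathcal W$. It is then holomorphic outside a hypersurface. Rational maps are a special case.

A map that depends only on the black box is gauge invariant, so our lower bounds apply to it. For the converse, call an architecture *identifiable* if, within some dense Zariski-open subset of $\mathcal W$, white boxes with equal black boxes are gauge equivalent. By the fundamental theorem of Molnar et al. [10, Theorems 2 and 4], this holds when generic tensors are injective. It also holds when they are normal and the lattice admits the blockings required there.

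### 2.1 Bond environments

The *environment* $E_e(x)$ is the $D\times D$ matrix for which $\operatorname{tr}[XE_e(x)]$ is the value of the network on $x$ with $X$ inserted on $e$ (compare Ref. [5]). Inserting matrices $X_e$ in $\theta$ gives the same value as inserting $g_eX_eg_e^{-1}$ in $g\theta$. Hence environments transform as

$$
E_e(x)\mapsto g_eE_e(x)g_e^{-1}. \tag{2}
$$

An architecture is *non-redundant* if, for generic $\theta$ and every $e$, the matrices $E_e(x)$ span all $D\times D$ matrices.

This is a mild condition. It holds whenever the two ends of each bond lie in disjoint connected sets of at least $\log_dD$ sites each. Indeed, choose tensors that copy each of the two indices of $e$ along a spanning tree of its set and write its base-$d$ digits on the physical legs, with all other indices fixed to $1$. The environments then include all matrix units, and spanning is a Zariski-open condition. In particular, every graph is non-redundant when $d\ge D$, and so is every $L\times L$ lattice with $L\ge\log_dD$.

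## 3 Univocal canonical form in networks with loops

By Eq. (2), environments provide a basis of *matrices* on each bond that moves with the gauge. To use it, we pair the network with a second one that transforms in the opposite way and contracts to a nonzero number. The underlying algebraic fact is classical: a central simple algebra tensored with its opposite is a matrix algebra. As in the skeleton decomposition used in Ref. [1], the new tensors come from evaluating the network at fixed pivots and inverting small matrices.

Fix inputs $x^0,x^1,\dots,x^{D^2}$, and one further input $y^e$ per bond. We call these the *pivots*. For $1\le\mu,\nu\le D^2$, set

$$
E_e^\mu=E_e(x^\mu),\qquad [Q_e]_{\mu\nu}=\operatorname{tr}(E_e^\mu E_e^\nu),\qquad F_e^\mu=\sum_\nu[Q_e^{-1}]_{\mu\nu}E_e^\nu,\qquad J_e=E_e(y^e).
$$

Define a tensor $L_v$ with a physical index $s$ and one index $\mu_e$ for each bond at $v$. Its entry is the value of the original network with:

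- the physical index of $v$ set to $s$, and the input $x^0$ at all other sites;
- $E_e^{\mu_e}J_e$ inserted on each bond leaving $v$;
- $F_e^{\mu_e}$ inserted on each bond entering $v$.

**Theorem 1.** *Consider a non-redundant architecture. For almost every choice of real or complex pivots, $\pi(L)=Z\,\pi(\theta)$ for a nonzero gauge-invariant polynomial $Z(\theta)$. Dividing one of the tensors $L_v$ by $Z$ gives a rational canonical form $c$ of bond dimension $D^2$. If the architecture is also identifiable, then $c=\alpha\circ\pi$ for a rational map $\alpha$ on the variety of black boxes.*

*Proof.* By Eq. (2), $Q_e$ is invariant, and all the inserted matrices transform by conjugation. Thus every entry of every $L_v$ is gauge invariant.

Let $R_v$ be the tensor obtained by deleting the site $v$ and contracting the rest of the network with $x^0$. On a bond $e$ from $u$ to $v$, and suppressing the other bonds,

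$$
L_u[\mu]=\sum_{ij}A_u[i]\,(E_e^\mu J_e)_{ij}\,R_u[j],\qquad
L_v[\mu]=\sum_{kl}R_v[k]\,(F_e^\mu)_{kl}\,A_v[l].
$$

When $Q_e$ is invertible, the $E_e^\mu$ and the $F_e^\mu$ are dual bases for the trace pairing. This means $\sum_\mu(E_e^\mu)_{ij}(F_e^\mu)_{kl}=\delta_{il}\delta_{jk}$, and therefore

$$
\sum_\mu(E_e^\mu J_e)_{ij}(F_e^\mu)_{kl}=\delta_{il}\,(J_e)_{kj}.
$$

So contracting $\mu$ joins $A_u$ to $A_v$, and separately joins $R_v$ to $R_u$ through $J_e$. Doing this on every bond gives $\pi(L)=Z\,\pi(\theta)$, where $Z$ is the contraction of all the $R_v$ through the matrices $J_e$. This polynomial is invariant, because $\pi(L)$ and $\pi(\theta)$ are.

Next we check that the denominators are nonzero. Take $\theta$ generic and $x^0$ with $M(x^0)\neq0$, so that every $R_v$ is nonzero. As a multilinear function of the matrices $J_e$, the number $Z$ has coefficient tensor $\bigotimes_vR_v\ne0$. The environments on each bond span all matrices, so $Z\ne0$ for some choice of the $y^e$. For the same reason, each $\det Q_e$ is nonzero for some choice of the $x^\mu$.

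Thus $Z\prod_e\det Q_e$ is a nonzero polynomial in $\theta$ and the pivots. It remains a nonzero polynomial in $\theta$ for almost all pivots. Outside its zero set, $c$ is holomorphic and satisfies Eq. (1).

Finally, identifiability makes $c$ constant on the fibers of $\pi$ within a dense Zariski-open set. The closure of the image of $(\pi,c)$ is then an irreducible variety whose projection onto $\overline{\pi(\mathcal W)}$ is generically one-to-one. In characteristic zero such a projection is birational, and its inverse provides $\alpha$. ∎

For identifiable architectures, the privacy argument of Ref. [1] now applies. An attack $f$ on the published tensors equals the attack $f\circ\alpha$ on the black box, and $\alpha$ is holomorphic on a dense open set.

Once the $Q_e$ are inverted, each entry of $L_v$, and also $Z$, costs one contraction at the original bond dimension $D$. With real pivots, real networks are sent to real networks.

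## 4 Squaring the bond dimension is necessary

Consider a square lattice with $h$ rows and $N\ge3$ columns, periodic along the rows. For $h=1$ this is a ring. A *cut* is the set of $h$ bonds between two consecutive columns, and its dimension is the product of theirs. We orient all these bonds in the same direction and write

$$
\ell=2\lceil\log_dD\rceil,\qquad n=D^{2h}.
$$

Contracting a block of consecutive columns with an input gives a $D^h\times D^h$ matrix. If the block has at least $\ell$ columns, these matrices generically span all matrices. This follows as in Section 2.1, by letting each row write its left and right indices on its physical legs.

**Theorem 2.** *In any meromorphic canonical form of this architecture, fewer than $\ell n$ cuts have dimension less than $n$. In particular, if $N\ge\ell D^{2h}$, some bond has dimension at least $D^2$.*

Rings with $N\ge\ell D^2$ are non-redundant, and they are identifiable by Ref. [10, Corollary 2]. Hence the bond dimension in Theorem 1 is optimal for every $d$ and $D$. On rings, all but a number of bonds independent of $N$ must reach $D^2$. The parameter count $NdD^4$ is therefore also asymptotically optimal as $N$ grows.

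We need one lemma. It is a version of the classical fact that generic matrices generate a division algebra, and its proof is an elementary case of the fixed-point method of Reichstein and Youssin [11].

Let $H$ be the finite group of gauge transformations that apply, on all the bonds of row $a$, one element $g_a$ of the group generated by the $D\times D$ clock and shift matrices. They act trivially on the vertical bonds. The matrices $U_g=g_1\otimes\dots\otimes g_h$ act irreducibly on $\mathbb C^{D^h}$.

**Lemma.** *Let $T$ be a nonzero $D^h\times D^h$ matrix of meromorphic functions on $\mathcal W$, with $T(g\theta)=U_gT(\theta)U_g^{-1}$ for all $g\in H$. Then $\det T$ is not identically zero.*

*Proof.* Clock and shift commute up to a phase, and a phase applied along a whole row acts trivially on $\mathcal W$. So $H$ acts on $\mathcal W$ through a finite abelian group. Choose linear coordinates $z$ in which this action is diagonal, and order monomials by degree and then lexicographically.

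Write $T=P/f$ with $P$ and $f$ entire. Let $P_0z^a$, with $P_0\ne0$, be the lowest term in the Taylor series of $P$. Comparing lowest terms in

$$
P(g\theta)f(\theta)=U_gP(\theta)U_g^{-1}f(g\theta)
$$

shows that $U_gP_0U_g^{-1}$ is a nonzero multiple of $P_0$. The kernel of $P_0$ is thus invariant under every $U_g$, so it is zero. Then $\det P$ has the nonzero lowest term $\det(P_0)\,z^{aD^h}$. ∎

*Proof of Theorem 2.* Suppose that $\ell n$ cuts have dimension less than $n$. Keeping every $\ell$-th of them divides the lattice into $n$ blocks of at least $\ell$ columns each. For every block, fix $n$ inputs whose matrices form a basis for generic $\theta$.

Let $K$ be the field of gauge-invariant meromorphic functions. For $y\in K^n$, let $T_j(y)$ be the linear combination with coefficients $y$ of the $n$ matrices of block $j$ in the original network. Let $B_j(y)$ be the same combination in the canonical form. By Eq. (1), $B_j(y)$ has entries in $K$, and

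$$
\operatorname{tr}[T_1(y_1)\cdots T_n(y_n)]=\operatorname{tr}[B_1(y_1)\cdots B_n(y_n)]. \tag{3}
$$

For $y\ne0$, the matrix $T_j(y)$ is nonzero and transforms as in the Lemma, so it is invertible.

Every $B_j$ has at most $n-1$ rows and at most $n-1$ columns. We choose nonzero vectors $y_1,\dots,y_{n-1}$ in turn, requiring at step $j$ that the $j$-th row of $B_1(y_1)\cdots B_j(y_j)$ vanish, if there is such a row. This imposes at most $n-1$ homogeneous linear equations over $K$ on the $n$ entries of $y_j$, so a nonzero solution exists. A row that vanishes stays zero in all later products. Hence

$$
B_1(y_1)\cdots B_{n-1}(y_{n-1})=0.
$$

Now Eq. (3) vanishes for every $y_n$. The matrices $T_n(y_n)$ include a basis, so $T_1(y_1)\cdots T_{n-1}(y_{n-1})=0$. This is impossible for a product of invertible matrices. ∎

## 5 Residual gauge at fixed bond dimension

The alternative to enlarging the bonds is to fix the gauge up to a finite ambiguity and randomize over what is left. We now bound the size of this ambiguity on every graph.

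An *algebraic gauge fixing with $k$ copies* is a subset $\Sigma\subset\mathcal W$, defined by complex polynomial equations and inequations, that meets the generic gauge orbit in exactly $k$ points, with $1\le k<\infty$. Let $\beta=m-N+1$ be the number of independent loops.

**Theorem 3.** *Consider a non-redundant architecture.*

*(a) The number of copies of any algebraic gauge fixing is a multiple of*

$$
\prod_{q=p^i\mid D}p^{\lceil(1-1/q)\beta\rceil}\ \ge\ D^{\beta/2},
$$

*where the product runs over all prime powers $q=p^i>1$ dividing $D$.*

*(b) There is an algebraic gauge fixing with at most $D^\beta$ copies.*

*(c) On a rectangular lattice with open boundaries and $D=2$, the minimum number of copies is exactly $2^{\lceil\beta/2\rceil}$.*

We translate the problem into one about common splitting fields of central simple algebras. Degrees of such fields were studied by Karpenko [12] and Krashen [13], who also use valuations of intersection numbers. The new ingredient is an estimate that handles one relation per site of an arbitrary graph.

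*Proof.* Let $\epsilon_{ve}$ be $1$ if $e$ enters $v$, $-1$ if it leaves $v$, and $0$ otherwise. Let $C$ be the group of scalar gauge transformations $(\lambda_e)$ with $\prod_e\lambda_e^{\epsilon_{ve}}=1$ for all $v$. It acts trivially on $\mathcal W$. Conversely, a transformation fixing a generic $\theta$ commutes with all environments, by Eq. (2). It is therefore scalar, and it lies in $C$ because every $A_v$ is nonzero.

So $G=\mathrm{GL}(D)^m/C$ acts generically freely, and its generic orbit is a $G$-torsor over the field $K_0$ of rational invariants. A gauge fixing with $k$ copies gives closed points of this torsor whose degrees add up to $k$. Conversely, the closure of a closed point of degree $k$ is a gauge fixing with $k$ copies.

**(a)** The flag variety of $G$ is $\mathrm{Fl}^m$, where $\mathrm{Fl}$ is the variety of complete flags in $\mathbb C^D$. We use one half of Grothendieck's theorem on the torsion index [14, Section 1]: $k$ is the integral over $\mathrm{Fl}^m$ of an integer polynomial in the first Chern classes of the characters of a maximal torus of $G$.

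To recall the reason, fix $\phi\in\mathrm{Fl}^m$ and keep the components of $\Sigma$ that meet the generic orbit. Pushing $G\times\Sigma$ forward by $(g,\sigma)\mapsto(g\sigma,g\phi)$ gives an invariant cycle in $\mathcal W\times\mathrm{Fl}^m$ of degree $k$ over $\mathcal W$. Its class lies in the equivariant cohomology of this space, which is the polynomial ring on the character lattice.

Let $z_{e,1},\dots,z_{e,D}$ be the diagonal characters on bond $e$, written additively. The characters trivial on $C$ are generated by the differences $z_{e,i}-z_{e,1}$ and by

$$
w_v=\sum_e\epsilon_{ve}z_{e,1}.
$$

Since $\sum_vw_v=0$, one site $v_0$ can be omitted. It thus suffices to prove the divisibility for integrals of the form

$$
\int_{\mathrm{Fl}^m}\prod_vw_v^{n_v}\prod_eP_e,\qquad n_{v_0}=0,
$$

where $P_e$ is a monomial in the differences on bond $e$. Write its degree as $\dim\mathrm{Fl}-j_e$. We may assume $j_e\ge0$, since otherwise the integral vanishes. Expanding the powers of $w_v$ gives a sum of terms

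$$
\pm\prod_v\frac{n_v!}{\prod_{e\ni v}j_{ve}!}\ \prod_ec_e,\qquad c_e=\int_{\mathrm{Fl}}z_{e,1}^{j_e}P_e. \tag{4}
$$

Here $\sum_{e\ni v}j_{ve}=n_v$, and $j_{ue}+j_{ve}=j_e$ when $e$ joins $u$ and $v$. We show that each term is divisible by the stated number.

First, we claim that

$$
D\ \text{ divides }\ (j_e+1)\,c_e. \tag{5}
$$

Let $\mathcal S$ be the operator that antisymmetrizes a polynomial in $z_1,\dots,z_D$ and divides it by the Vandermonde determinant. It produces symmetric polynomials, preserves integer coefficients, and lowers the degree by $\dim\mathrm{Fl}$. In top degree it equals $\pm\int_{\mathrm{Fl}}$. Hence

$$
\mathcal S(z_1^{j_e+1}P_e)=a\,(z_1+\dots+z_D)
$$

for an integer $a$. The derivation $\sum_i\partial/\partial z_i$ commutes with $\mathcal S$ and annihilates $P_e$. Applying it gives $(j_e+1)c_e=\pm aD$, as claimed.

Now fix a prime $p$. For each power $q>1$ of $p$ that divides $D$, define

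$$
b_q=\#\{e: q\nmid j_e+1\},\qquad S_{v,q}=\sum_{e\ni v}(j_{ve}\bmod q).
$$

By Eq. (5), the exponent of $p$ in $\prod_ec_e$ is at least $\sum_qb_q$. By Legendre's formula, its exponent in the multinomial coefficient at $v$ is at least $\sum_q\lfloor S_{v,q}/q\rfloor$.

On each of the $m-b_q$ bonds with $q\mid j_e+1$, the two residues add up to exactly $q-1$. Thus $\sum_vS_{v,q}\ge(q-1)(m-b_q)$. Using $S_{v_0,q}=0$, and $\lfloor S/q\rfloor\ge(S-q+1)/q$ at the other $N-1$ sites, we obtain

$$
b_q+\sum_v\left\lfloor\frac{S_{v,q}}q\right\rfloor\ \ge\ b_q+\Big(1-\frac1q\Big)(m-b_q-N+1)\ \ge\ \Big(1-\frac1q\Big)\beta.
$$

The left-hand side is an integer, so we may round up. Summing over $q$ proves the divisibility of the term (4). The inequality in (a) follows from $q\ge2$ and $\prod_{q\mid D}p=D$.

**(b)** We use the description of $G$-torsors in Ref. [15, Theorem A.1]. Over any field, they correspond naturally to tuples $(\mathcal A_e)$ of central simple algebras of degree $D$ whose Brauer classes satisfy

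$$
\sum_e\epsilon_{ve}[\mathcal A_e]=0\quad\text{for every }v. \tag{6}
$$

In particular, our torsor has a point over any extension of $K_0$ that splits all the $\mathcal A_e$. Such an extension gives a gauge fixing whose number of copies is at most its degree.

Split the $\beta$ algebras outside a spanning tree one after another, each by an extension of degree at most $D$. Applying Eq. (6) from the leaves inward shows that the algebras on the tree are then split too.

**(c)** The lower bound is (a). For the upper bound, Eq. (6) says that the classes form a flow on a planar graph, with values in the $2$-torsion of the Brauer group. So there are classes $\gamma_F$ attached to the faces, zero on the outer face, such that $[\mathcal A_e]=\gamma_F+\gamma_{F'}$ whenever $e$ separates $F$ from $F'$.

Suppose that $F$ and $F'$ are adjacent plaquettes, and that each borders a face whose class is zero. Then $\gamma_F$, $\gamma_{F'}$ and their sum are all classes of quaternion algebras. Albert's theorem [16] states that two quaternion algebras whose tensor product is not a division algebra have a common splitting field of degree at most $2$. One such extension therefore kills both $\gamma_F$ and $\gamma_{F'}$.

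Traverse the $\beta$ plaquettes row by row from the top, along a snake, and treat them in consecutive pairs. If a pair lies within a row, the faces above it already have class zero. If it lies at a turn, both plaquettes border the outer face. A final unpaired plaquette costs at most one more quadratic extension. The total degree is at most $2^{\lceil\beta/2\rceil}$. ∎

## 6 Canonical polyadic decompositions

A CP model of order $N$ and rank $r$ is

$$
M=\sum_{i=1}^ra_i^1\otimes\dots\otimes a_i^N,\qquad a_i^j\in\mathbb C^d.
$$

Its gauge transformations permute the terms and rescale the factors of each term by numbers with product one. For $N\ge3$ and $d\ge r\ge2$ it is identifiable [17]. A canonical form of rank $R$ is a map into CP models with $R$ terms that satisfies Eq. (1).

**Theorem 4.** *Let $N\ge3$ and $d\ge r\ge2$. The smallest rank of a meromorphic canonical form is $(N-1)(r-1)+1$, and a rational form attains it.*

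The proof adapts to $N$ factors the two classical arguments showing that multiplication in a field extension of degree $r$ has bilinear complexity $2r-1$ over an infinite field [18, 19].

*Proof.* Let $R=(N-1)(r-1)+1$. Use the rescalings to make the first coordinate of $a_i^j$ equal to $1$ for all $j<N$. This is a rational operation, and it leaves only the permutations. Let $t_i$ be the second coordinate of $a_i^1$. Generically the $t_i$ are distinct.

For $j<N$, let $p_j$ be the vector polynomial of degree less than $r$ with $p_j(t_i)=a_i^j$. The tensor product of these polynomials has degree less than $R$. If $\lambda_1,\dots,\lambda_R$ are the Lagrange polynomials for the nodes $1,\dots,R$, interpolation gives

$$
M=\sum_{\nu=1}^Rp_1(\nu)\otimes\dots\otimes p_{N-1}(\nu)\otimes\Big(\sum_{i=1}^r\lambda_\nu(t_i)\,a_i^N\Big).
$$

Every factor is rational and invariant under permutations, so this is a canonical form.

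For the lower bound, return to the unnormalized parameters and let $K$ be the field of invariant meromorphic functions. Take a nonzero $y\in K^r$, padded with zeros to length $d$. For fixed $j$, the $r$ functions $y\cdot a_i^j$ are not all zero, since a generic $r\times r$ matrix is invertible. The gauge group permutes them transitively, so none of them is zero.

Suppose that a canonical form has at most $(N-1)(r-1)$ terms. Divide them into $N-1$ groups of at most $r-1$ terms each. The factors have entries in $K$, so some nonzero $y_j\in K^r$ annihilates the $j$-th factor of every term in group $j$. Contracting $M$ with $y_1,\dots,y_{N-1}$ then gives

$$
0=\sum_{i=1}^r\Big(\prod_{j<N}y_j\cdot a_i^j\Big)a_i^N.
$$

All the coefficients are nonzero, and the $a_i^N$ are generically independent. This is a contradiction. ∎

## 7 Discussion

The deterministic guarantee of Ref. [1] extends to all identifiable, non-redundant tensor networks, with an overhead in bond dimension that does not depend on the number of sites. Among meromorphic forms, the worst-case overhead is exactly $D\mapsto D^2$. CP decompositions are more expensive in this respect, since their overhead grows linearly with $N$. As in Ref. [1], the guarantee is that the published parameters are a regular function of the black box. It does not limit what the black box itself reveals, nor does it show that this function can be computed from few queries.

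Two questions remain open. Theorem 2 needs a length exponential in the height of the cylinder, so the optimal bond dimension for $L\times L$ PEPS could lie below $D^2$. For $D>2$, Theorem 3 leaves a gap in the number of copies, although for prime $D$ the exponents in its two bounds agree up to a factor $1-1/D$.

## Appendix A: Essential singularities

Theorem 2 fails if meromorphy is weakened to holomorphy outside a hypersurface.

**Observation.** *Every ring with $D=2$ admits a map satisfying Eq. (1), with bond dimension $3$, that is holomorphic outside an algebraic hypersurface.*

*Proof.* Write $A_j^s$ for the matrices of the ring. Put $P_0=\mathbb 1$ and $P_j=A_1^1\cdots A_j^1$. Define $Y_j^s=P_{j-1}A_j^sP_j^{-1}$ for $j<N$, and $Y_N^s=P_{N-1}A_N^s$. These matrices generate the same black box, and all of them transform by conjugation with the gauge on the closing bond.

The rational matrices that transform in this way form a quaternion algebra over $K_0$. It has generators $I,J$ with $I^2=a$, $J^2=b$ and $IJ=-JI$, where $a,b\in K_0^\times$. Each $Y_j^s$ is a combination of $1,I,J,IJ$ with invariant rational coefficients.

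Regard $(a,b)$ as coordinates on $(\mathbb C^\times)^2$. The same relations define a holomorphic bundle of matrix algebras over this Stein manifold. By the Oka–Grauert principle [20], holomorphic and topological classifications of bundles agree there. The base has the homotopy type of a two-dimensional torus. Since its third integral cohomology vanishes, the bundle is $\operatorname{End}(V)$ for a vector bundle $V$ of rank $2$. Moreover, $V\oplus\det V^*$ is trivial, because its first Chern class vanishes.

This embeds the quaternion algebra in the $3\times3$ matrices, holomorphically in $(a,b)$ and preserving products and traces. The images of the $Y_j^s$ give the required map, away from the zeros and poles of $a$ and $b$ and the poles of the coefficients. ∎

By Theorem 2, on long rings this map cannot be meromorphic on all of $\mathcal W$.
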